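# The Largest Equilibrium Share among Identical Growth-Rate Miners

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a share of the hash rate one of $m$ identical growth-rate miners can hold in the Nakamoto Game of Yamamoto, Laszka and Kojima, when the game lasts for $T$ blocks on average. Hash rates are public, equity is private, each block supplies a public random number, and static miners hold a fixed fraction $z\in(0,1)$ of the break-even hash rate. For $1\ll T\ll\sqrt m$, the largest expected share over all perfect public equilibria is asymptotically $\frac{27}{64}(1-z)T^2/m$. For pure equilibria and $1\ll T\ll m^{2/3}$, it is asymptotically $\frac{9\sqrt6}{8}(1-z)T^{3/2}/m$. If $z<1/2$ and $m$ is large, the shortest horizon at which one of these miners can hold a majority has order $\sqrt m$, or $m^{2/3}$ in pure strategies. Hence equal costs exclude a majority only over short horizons.

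## 1 Introduction

### 1.1 Background

Yamamoto, Laszka and Kojima [1] introduced the Nakamoto Game, in which miners choose a balance sheet before every block to maximize their compound return. They computed an equilibrium of the stage game, using a second-order approximation of the payoff. Their main conclusion is that miners with equal costs have no financial reason to exceed 50% of the hash rate.

A security guarantee should cover every equilibrium of the repeated game. The game has a finite deadline, but its blocks arrive by a Poisson process. No stage is known to be the last, so backward induction does not force the miners to repeat the stage equilibrium. We ask how far the conclusion of [1] extends to all equilibria, and we use the exact logarithmic payoff.

### 1.2 What Limits a Large Miner

The following informal calculation explains our exponents. Let $\mu$ be the profit margin of mining. A miner with a small share $g\gg\mu$ gains about $g\mu^2/2$ per block in expected log-return. By cutting its hash rate once, it could gain about $2g^3/27$. Its future income must cover this temptation, so $g^2\lesssim T\mu^2$.

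The margin tempts all $m$ miners, each by at least about $2\mu^3/27$. Under pure strategies, their combined income per block has order $\mu^2$. Thus $m\mu^3\lesssim T\mu^2$, which gives $g\lesssim T^{3/2}/m$.

Randomization changes the second estimate. A miner who occasionally halves its hash rate knows when the margin is high, and raises its leverage at those moments. Potential entrants know only the average margin. The combined income can then have order $g\mu$, which gives $g\lesssim T^2/m$.

### 1.3 Predicting the Largest Share

We prove both bounds for the model of Section 2, which has a positive static hash rate and private equity. We also construct equilibria that attain them, including the leading constants when $m$ and $T$ are large and the share is small. The optimal randomized construction keeps the active miners in a seniority queue.

If the static miners hold less than half of the break-even hash rate and $m$ is large, one miner can keep a majority until $O(\sqrt m)$ blocks before the deadline. Every growth-rate miner strictly prefers this outcome to the symmetric one.

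### 1.4 Related Works

#### 1.4.1 Equilibria Among Miners

The closest work is [1]. Its equilibrium theorem asserts existence, and we do not contradict it. Dimitri [2] and Arnosti and Weinberg [3] study one-shot contests among risk-neutral miners. In [3], concentration comes from unequal costs or economies of scale. Capponi et al. [4] add hardware investment and capacity constraints. Li et al. [5] study concentration driven by wealth in a mean field game. Lehar and Parlour [6] study collusion over transaction fees. Our miners have identical costs and no constraints on wealth.

#### 1.4.2 Repeated Games

We borrow four ideas.

- Punishment by reversion to a stage equilibrium is due to Friedman [7].
- Kamada and Kandori [8] showed, for revision games, that Poisson arrivals permit cooperation which fades out at a deadline. Our Lemma 5 adapts their construction.
- Fudenberg and Maskin [9] use continuation payoffs to make a randomizing player indifferent.
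- Fudenberg et al. [10] bound the payoff of such a player through its least profitable action. We do so in Lemma 4.

Green [11], Lambson [12], and Sugaya and Wolitzky [13] study when cooperation survives among many players. To our knowledge, no earlier work determines the largest share in the repeated Nakamoto Game, or the different horizons needed by pure and mixed strategies.

## 2 Mining with a Deadline

### 2.1 Model

**Environment** The block reward is $B$, the mean block interval is $\tau$, and the riskfree rate is $r$. Blocks arrive by a Poisson process of rate $1/\tau$ until the deadline $T$. We take $\tau=1$.

**Players** There are $m$ growth-rate Players with cost rate $c$ and facility price $1$. We measure hash rates in units of the break-even hash rate $B/(c+r)$. Static miners supply a total of $z\in(0,1)$. Put
$$\zeta=\frac{1-z}{m}.$$
Throughout, $z$ is fixed and implicit constants may depend on it.

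**Nakamoto Game** A stage starts at time $0$ and after every block. Player $i$ chooses Equity $E_i>0$ and Mining Assets $M_i\ge0$, and borrows or lends the difference at rate $r$. Let $H=z+\sum_jM_j$ and $M_{-i}=H-M_i$. If a block arrives before the deadline, Player $i$ wins it with probability $M_i/H$, its *share*.

The stage payoff of [1] is the log-return on Equity. After subtracting $\log(1+r)$, which affects no decision, it equals
$$\log\bigl(1+k_i(\mathbf 1_{i\text{ wins}}-M_i)\bigr),\qquad k_i=\frac{B}{(1+r)E_i}.$$
A nonpositive argument gives $-\infty$. Each Player maximizes the expected sum of its stage payoffs.

**Shared information** Block times, winners and past hash rates are public. Each block also supplies an independent public uniform random number, such as its hash. Equity is private.

**Equilibrium** An equilibrium is a perfect public equilibrium: measurable strategies that depend on the public history and are mutually optimal after every such history. Players may randomize privately and independently. An equilibrium is *pure* if they never do.

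### 2.2 Assumptions on Information and Timing

In [1], hash rates are listed as public and balance sheets are not. We follow this, and our upper bounds depend on it. We take the difficulty adjustment to be exact. The public random number is our addition. The upper bounds allow it, and only the randomized construction uses it.

From now on, $t$ denotes the *remaining* time. A stage that starts at $t$ is paid with probability $\rho(t)=1-e^{-t}$. Suppose a stage starting at $y$ yields $f(y)$ in expectation when it is paid. Later stages start at Poisson times, so the total expected payoff from $t$ is
$$\rho(t)f(t)+\int_0^t\rho(y)f(y)\,dy. \tag{1}$$

### 2.3 Return from One Stage

Fix the possibly random hash rates of the other Players. The *margin* of Player $i$ at hash rate $M$ is
$$e_i(M)=\mathbb E\Bigl[\frac1{M+M_{-i}}\Bigr]-1 .$$
It is strictly decreasing in $M$. The probability of winning is $P=M(1+e_i(M))$. The next lemma is Kelly's calculation [14] for this bet.

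**Lemma 1.** *Let $M>0$ and $e=e_i(M)$. If $e\le0$, the expected stage payoff is negative and no Equity is optimal. If $e>0$, there is a unique optimal Equity, and it yields*
$$u_i(M)=P\log\frac PM+(1-P)\log\frac{1-P}{1-M}
=Me^2\int_0^1\frac{(1-y)\,dy}{(1+ye)\bigl(1-M(1+ye)\bigr)}. \tag{2}$$

*Proof.* The function $P\log(1+k(1-M))+(1-P)\log(1-kM)$ is strictly concave in $k$. It vanishes at $k=0$, with slope $P-M$. If $P\le M$, it is strictly decreasing for $k>0$. Otherwise its maximizer is $k=(P-M)/(M(1-M))$, which gives the first expression. That expression equals $\int_M^P\frac{P-v}{v(1-v)}\,dv$. Substitute $v=M(1+ye)$. ∎

Set $u_i(M)=0$ if $M=0$ or $e_i(M)\le0$. Let $\beta_i=\max_Mu_i(M)$ be the best one-stage payoff. If $e_i(0)>0$, define the *gap* $g_i\in(0,1-z]$ by $e_i(g_i)=0$. Against deterministic rivals, $g_i=1-M_{-i}$.

**Lemma 2.** *If $e_i(0)>0$ and $0\le M\le g_i$, then $P\le g_i$ and*
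$$g_i-M\le e_i(M)\le\frac{g_i-M}{z},\qquad
\frac z2Me_i(M)^2\le u_i(M)\le\frac{Me_i(M)^2}{2z}.$$
*Moreover, $\frac{2z}{27}g_i^3\le\beta_i\le\frac{2}{27z^3}g_i^3$ and $\beta_i\le\log(1/z)$.*

*Proof.* The probability $P$ increases with $M$ and equals $g_i$ at $M=g_i$. We have
$$e_i(M)-e_i(M')=(M'-M)\,\mathbb E\Bigl[\frac1{(M+M_{-i})(M'+M_{-i})}\Bigr]. \tag{3}$$
Take $M'=g_i$, so that $\mathbb E[1/(g_i+M_{-i})]=1$. The expectation in (3) is at least $1$ by Jensen's inequality, and at most $1/z$ because $M_{-i}\ge z$.

In (2), the two factors of the denominator lie in $[1,1/z]$ and $[z,1]$. This bounds $u_i$. The cubic bounds follow from $\max_{0\le M\le g}M(g-M)^2=4g^3/27$. Finally, $u_i(M)\le P\log(P/M)\le\log(1/z)$. ∎

The *market margin* is $\mu=\mathbb E[1/H]-1$. By independence,
$$\mathbb E[e_i(M_i)]=\mu\quad\text{for every }i. \tag{4}$$

**Lemma 3.** *Suppose the $M_j$ are independent with values in $[0,\eta]$, and $0<\mu\le\eta$. Write $\approx$ for equality up to a factor $1+O(\sqrt\eta)$ as $\eta\to0$. Then $\mathbb E[H]=1+O(\eta)$, and for every $i$:*

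1. *$g_i\le2\eta$, and $e_i(M)-e_i(M')\approx M'-M$ for $M,M'\in[0,2\eta]$;*
2. *$u_i(M)\approx\frac12Me_i(M)^2\approx\frac12M(g_i-M)^2$ for $0\le M\le g_i$, and $\beta_i\approx\frac2{27}g_i^3$;*
3. *$g_i-\mathbb E[M_i]\approx\mu$ if $M_i\le g_i$ almost surely.*

The proof is in Appendix A.

For large $m$, the stage game has a symmetric pure equilibrium (Appendix B). Its hash rates are $\hat M\sim\zeta$ and its payoffs are $\hat u\sim2\zeta^3$. We call its repetition the *symmetric outcome*.

## 3 Shares at Equilibrium

Let $\sigma(m,T)$ be the supremum, over equilibria and Players $i$, of the expected share $\mathbb E[M_i/H]$ in the first stage. Define $\sigma_{\rm pure}(m,T)$ in the same way over pure equilibria.

**Theorem 1.** *There is $C=C(z)$ with the following property for all $m$ and $T$. In every equilibrium, after every public history, each growth-rate Player's share is almost surely at most $C(1+T)^2/m$. In a pure equilibrium it is at most $C(1+T)^{3/2}/m$.*

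**Theorem 2.** *Fix $z\in(0,1)$ and let $m,T\to\infty$. Then*
$$\sigma(m,T)\sim\frac{27}{64}\,\frac{(1-z)T^2}{m}\qquad\text{if }T=o(\sqrt m),$$
$$\sigma_{\rm pure}(m,T)\sim\frac{9\sqrt6}{8}\,\frac{(1-z)T^{3/2}}{m}\qquad\text{if }T=o(m^{2/3}).$$

**Theorem 3.** *There is $C=C(z)$ with the following property. Let $0<x<1-z$, let $m$ be sufficiently large in terms of $z$ and $x$, and let $T>C\sqrt m$. Then there is an equilibrium in which:*

1. *with probability one, in every stage that starts more than $C\sqrt m$ before the deadline, Player 1's share exceeds $x$ and $H=1-O_{z,x}(1/m)$;*
2. *every growth-rate Player's expected total payoff is higher than in the symmetric outcome.*

*The same holds for a pure equilibrium, with $m^{2/3}$ in place of $\sqrt m$.*

Theorems 1 and 3 together determine the horizon of a majority.

**Corollary 1.** *Fix $z\in(0,1/2)$. As $m\to\infty$, the infimum of the horizons $T$ with $\sigma(m,T)>1/2$ is $\Theta(\sqrt m)$. For $\sigma_{\rm pure}$ it is $\Theta(m^{2/3})$.*

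### 3.1 Bounds for All Equilibria

Fix an equilibrium and a public history with $t>0$. A Player's Equity has no effect on later play, so it must be optimal for the current stage. By Lemma 1, almost surely $M_i=0$ or $e_i(M_i)>0$.

If some Player mines with positive probability, its margin is positive almost surely, so $\mu>0$ by (4). If nobody mines, $\mu=1/z-1>0$. In both cases $e_i(0)\ge\mu>0$ for all $i$. Lemma 2 now gives
$$M_i\le g_i\ \text{ a.s.},\qquad \mathbb E[M_i/H]\le g_i,\qquad \mu\le g_i/z. \tag{5}$$

**Lemma 4.** *Let $f\ge0$ be measurable. The following hold in any equilibrium.*

1. *Suppose that at every history, with remaining time $y$, we have $u_i(M)\le f(y)$ whenever $M\le g_i$ and $e_i(M)\le\mu$. Then $\beta_i\le f(t)+\int_0^tf$ at every history with remaining time $t$.*
2. *Suppose that $\frac1m\sum_i\mathbb E[u_i(M_i)]\le f(y)$ at every history. Then $\frac1m\sum_i\beta_i\le f(t)+\int_0^tf$ at every history.*

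*Proof.* Let $V_i$ be Player $i$'s equilibrium payoff from the history onward. The Player could take its best one-stage action and then stop mining, so $V_i\ge\rho(t)\beta_i$. Part 2 follows from (1) and $\rho(y)\le\rho(t)$.

For part 1, the event $e_i(M_i)\le\mu$ has positive probability by (4). Condition Player $i$'s mixed action on this event at every history. Almost every action in an equilibrium mixture is optimal, so doing this in the first $n$ stages leaves the payoff equal to $V_i$. Stage payoffs are bounded and the number of stages has finite mean, so we may let $n\to\infty$. The resulting strategy earns at most $f(y)$ in each stage, and (1) applies again. ∎

Let $\bar g$ and $\bar\mu$ be the suprema of the gaps and of the market margin over all histories. They are positive and finite. By Lemma 2, the first part of Lemma 4 applies with $f=\bar g\bar\mu^2/(2z)$. Hence $\bar g^3=O((1+T)\bar g\bar\mu^2)$, that is,
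$$\bar g^2=O\bigl((1+T)\bar\mu^2\bigr). \tag{6}$$

Since $(H-1)(1/H-1)\le0$, we have
$$\sum_i\mathbb E[M_ie_i(M_i)]=\mathbb E\bigl[(H-z)(1/H-1)\bigr]\le(1-z)\mu .$$
Also $e_i(M_i)\le\bar g/z$. Lemma 2 therefore bounds the sum of the expected stage payoffs by $O(\bar g\bar\mu)$. By (5) and Lemma 2, every $\beta_i$ is at least a constant times $\mu^3$. The second part of Lemma 4 yields
$$m\bar\mu^2=O\bigl((1+T)\bar g\bigr).$$
With (6), this gives $\bar g=O((1+T)^2/m)$.

In a pure equilibrium $e_i(M_i)=\mu$, so the sum of the stage payoffs is $O(\bar\mu^2)$. Then $m\bar\mu=O(1+T)$, and (6) gives $\bar g=O((1+T)^{3/2}/m)$. Every share is at most $\bar g/z$. This proves Theorem 1.

### 3.2 The Leading Constants

Take $p=2$ for general equilibria and $p=3/2$ for pure ones. Under the hypotheses of Theorem 2, Section 3.1 shows that $\bar g,\bar\mu\to0$. Lemma 3 thus applies uniformly over equilibria and histories.

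Put $s=t+\sqrt T$. Let $a$ and $b$ be the smallest numbers such that, at all histories and for all $i$,
$$g_i\le a\zeta s^p,\qquad\mu\le b\zeta s^{p-1/2}.$$
Both are positive and finite.

The first part of Lemma 4 applies with $f=(1+o(1))\frac12ab^2\zeta^3s^{3p-1}$. Since $s\ge\sqrt T\to\infty$, it gives
$$\tfrac2{27}g_i^3\le(1+o(1))\frac{ab^2\zeta^3s^{3p}}{6p}.$$
Dividing by $\zeta^3s^{3p}$ and taking the supremum, we obtain
$$\frac{4p}{9}a^2\le(1+o(1))\,b^2. \tag{7}$$
Lemma 3 also gives $\beta_i\ge(1-o(1))\frac2{27}\mu^3$ for all $i$.

**Pure equilibria** The average stage payoff is at most $(1+o(1))\zeta\mu^2/2$. The second part of Lemma 4 gives $\frac2{27}b^3\le(1+o(1))b^2/6$. Thus $b\le9/4+o(1)$, and (7) gives $a\le9\sqrt6/8+o(1)$.

**General equilibria** Put $d=g_i-M_i$, $\bar d=\mathbb E[d]$ and $\bar M=\mathbb E[M_i]$. We claim that
$$\mathbb E[M_id^2]\le\bar M\bigl(g_i\bar d/4+4\bar d^{\,2}\bigr).$$
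If $\bar d>\bar M$, then $g_i<2\bar d$, and the left side is at most $\bar Mg_i^2\le4\bar M\bar d^{\,2}$. Otherwise $g_i\le2\bar M$. Since $M_id\le g_i^2/4$, the left side is then at most
$$g_i\bar d(\bar M+\bar d)/4\le\bar Mg_i\bar d/4+\bar M\bar d^{\,2}/2 .$$
This proves the claim.

By Lemma 3, $\bar d\sim\mu$ and $\sum_i\mathbb E[M_i]\sim1-z$. The average stage payoff is therefore at most
$$(1+o(1))\,\zeta^3s^{7/2}\bigl(ab/8+2b^2T^{-1/4}\bigr).$$
The second part of Lemma 4 gives
$$b^2\le(1+o(1))\bigl(3a/8+6bT^{-1/4}\bigr).$$
By (7), $a=O(b)$, so $a$ and $b$ are bounded. Hence $\frac89a^2\le\frac38a+o(1)$, and $a\le27/64+o(1)$.

By (5), the expected share in the first stage is at most $a\zeta(T+\sqrt T)^p$. This proves both upper bounds in Theorem 2.

### 3.3 Building Equilibria from the Deadline

A *plan* of length $t_0$ specifies an equilibrium for each horizon $y\le t_0$, measurably in $y$. If its payoffs are $V_i(y)$, the *reserve* of Player $i$ is
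$$Q_i=\int_0^{t_0}e^{-(t_0-y)}\bigl(V_i(y)-y\hat u\bigr)\,dy .$$
Suppose the Players switch to the plan at the first stage that starts with at most $t_0$ remaining. By memorylessness, $Q_i$ is then the expected gain over the symmetric outcome from the stages that the plan governs.

**Lemma 5.** *For every $\kappa>0$ and all sufficiently large $t_0$, the following holds for all sufficiently large $m$. There is a pure plan of length $t_0$ with every reserve at least $\kappa\zeta^3$.*

The proof is in Appendix B.

We lengthen a plan by prescribing a new *phase* for the stages that start at $t\in(t_0,t_0+\ell]$. Prescribed hash rates are always used with optimal Equity. If anyone uses a hash rate that was prescribed with probability zero, everyone reverts to the symmetric outcome for the rest of the game.

Let $v_i$ be the expected payoff from obeying for the rest of the phase, including the current stage. By (1), a detectable deviation is unprofitable if
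$$v_i+Q_i\ \ge\ \beta_i+\hat u\int_{t_0}^t\rho(y)\,dy. \tag{8}$$
Expected stage payoffs are bounded above and the number of stages has finite mean, so it suffices to check one-stage deviations. We therefore need only (8) and the indifference of each randomizing Player.

**Proposition 1.** *Fix $\omega>0$. Let $p=2$ and $0<a<27/64$, or let $p=3/2$ and $0<a<9\sqrt6/8$. There are positive constants $s_0,\delta,\kappa$ with the following property.*

*Suppose a plan of length $t_0\ge s_0$ has every reserve at least $\kappa\zeta^3$. Let $\ell\ge2s_0$ satisfy $a\zeta\ell^p\le\delta$. Then the plan extends to length $t_0+\ell$ so that:*

1. *no reserve decreases, and $Q_1$ increases by at least $\frac2{27}(a\zeta\ell^p)^3$;*
2. *at horizon $t_0+\ell$, Player 1's expected share in the first stage is at least $(1-\omega)a\zeta\ell^p$.*

*For $p=3/2$, the new phase is pure.*

We prove this in the next two subsections. Define the *clock* $s=t-t_0$, which runs down from $\ell$ to $0$. With $b$ to be chosen, put
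$$\hat s=\max(s,s_0),\qquad g=a\zeta\hat s^{\,p},\qquad\mu=b\zeta\hat s^{\,p-1/2}.$$

In these two subsections, $o(1)$ denotes a quantity that becomes arbitrarily small when $s_0$ is large and $\delta$ is small, uniformly in $m,\ell,s$ and the given plan. We use $\sim$ in the same sense. Implicit constants may depend on the fixed parameters $z,a,b,\varepsilon$. In particular, $\rho(t)\sim1$, $\zeta=o(\mu)$, $\mu=o(g)$ and $g=o(1)$. We choose $\kappa$ last.

### 3.4 A Pure Phase

Let $p=3/2$, and choose $b>0$ with $\frac23a^2<b^2<(9/4)^2$. Player 1 uses hash rate $g$. The others use equal hash rates, chosen so that $H=1/(1+\mu)$. Each of these is $\sim\zeta$.

By Lemma 3, Player 1 has gap $\sim g$ and stage payoff $\sim g\mu^2/2$. The others have gaps $\sim\mu$ and stage payoffs $\sim\zeta\mu^2/2$. By (1), $v_1\ge(1-o(1))A(s)$, and $v_i\ge(1-o(1))\Phi(s)$ for $i>1$, where
$$A(s)=\tfrac19ab^2\zeta^3s^{9/2},\qquad\Phi(s)=\tfrac16b^2\zeta^3s^3 .$$

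For $s>s_0$, our choice of $b$ makes $A(s)$ exceed $\frac2{27}g^3$, and $\Phi(s)$ exceed $\frac2{27}\mu^3$, by constant factors greater than one. Also $s\hat u=o(\Phi(s))$ and $\Phi(s)=o(A(s))$. Hence (8) holds. For $s\le s_0$, the right side of (8) is at most $\zeta^3$ times a constant depending on $s_0$. A large $\kappa$ covers it.

The reserve of Player 1 grows by at least $(1-o(1))A(\ell)-\ell\hat u$. Every other reserve grows by at least $(1-o(1))\Phi(\ell)-\ell\hat u>0$. Player 1's share is $g(1+\mu)$. This proves Proposition 1 for $p=3/2$.

### 3.5 A Randomized Phase with a Seniority Queue

Let $p=2$. Since $a<27/64$, we can choose $b>0$ and $\varepsilon\in(0,1)$ with
$$\tfrac89a^2<b^2<\tfrac38(1-\varepsilon)^2a .$$
Define
$$A(s)=\tfrac1{12}ab^2\zeta^3s^6,\qquad\Phi(s)=\tfrac1{36}(1-\varepsilon)^2ab\,\zeta^3s^{9/2}.$$
For $s\ge s_0$, these again exceed $\frac2{27}g^3$ and $\frac2{27}\mu^3$, respectively, by constant factors greater than one. Also $\Phi(s)=o(A(s))$.

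**Hash rates** The Players stand in a queue, initially in the order $1,\dots,m$. Put
$$n(s)=\frac{1-z}{g}=\frac{m}{a\hat s^2},\qquad N(s)=\lceil n(s)\rceil,\qquad
N'(s)=\begin{cases}\lceil\varepsilon n(s)\rceil,&s>s_0,\\ N(s),&s\le s_0.\end{cases}$$
Both $N$ and $N'$ can only grow as the clock runs down. We have $1/n=o(1)$ and $N\le m/2$.

The first $N$ Players are *active*. The first $N'$ are *seniors*, and the other active Players are *juniors*.

- A senior uses hash rate $\xi$.
- A junior *cuts* to $\xi/2$ with probability $\pi=2(1-\varepsilon)\mu/g$, and otherwise *keeps* $\xi$.
- An inactive Player does not mine.

Here $\pi$ is a constant times $\hat s^{-1/2}$, and $\xi$ is the unique number with $\mathbb E[1/H]=1+\mu$.

Since $H\ge z+N\xi/2$ and $\mathbb E[1/H]>1$, we have $\xi\le2g$. Lemma 3 applies and gives $\mathbb E[H]\sim1$, so $\xi\sim g$. For a junior, (4) and Lemma 3 give
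$$e_i(\xi)=\mu-\pi\bigl(e_i(\xi/2)-e_i(\xi)\bigr)\sim\varepsilon\mu>0 .$$
Thus every prescribed hash rate has a positive margin. Active Players have gaps $\sim g$, and inactive Players have gaps $\sim\mu$. The stage payoffs are
$$u^{\rm sen}\sim g\mu^2/2,\qquad0<u^{\rm keep}\le u^{\rm sen},\qquad u^{\rm cut}\sim g^3/16 .$$
Put $\Delta=u^{\rm cut}-u^{\rm keep}\sim g^3/16$. For $s>s_0$, the average stage payoff over all Players is
$$\frac{(N-N')\pi u^{\rm cut}+O(Ng\mu^2)}{m}\sim\frac{(1-\varepsilon)^2\zeta g\mu}{8}=\Phi'(s). \tag{9}$$
For $s\le s_0$, it is $O(\zeta\mu^2)=o(\Phi'(s_0))$.

**Movement of the queue** After the block, a junior in position $j$ who has cut is expelled with probability $q_j(s)$, independently of the others. The new queue consists of:

1. the active Players who were not expelled, in their old order;
2. the inactive Players, in uniformly random order;
3. the expelled Players, in their old order.

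The block's random number decides these lotteries. An active Player who is not expelled never moves backward, and so stays active. A senior stays senior. An expelled Player lands in a position beyond $m/2$, and such positions are inactive at every clock.

**Expulsion probabilities** Let $v_j(s)$ be the expected payoff from the rest of the phase in *position* $j$, and let
$$w_j(s)=\int_0^se^{-(s-y)}v_j(y)\,dy .$$
All inactive positions have the same value $v_m$. The continuation payoff of an expelled Player is therefore $w_m$.

Let $h_j$ be the expectation of $w$ at the next position of an active Player in position $j$, given that it is not expelled. This depends only on $s$, on $w$, and on the $q_{j'}$ with $j'<j$. Define, successively in $j$,
$$q_j=\frac{\rho\Delta}{\max\{\rho\Delta,\ h_j-w_m\}}. \tag{10}$$

We check that this definition is consistent. Let $\mathbf u(s)$ be the vector of expected stage payoffs by position, and let $\Pi(s,q)$ be the stochastic matrix of position changes. The values must satisfy
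$$v=\rho\,\mathbf u+\Pi(s,q)\,w,\qquad w'=v-w,\qquad w(0)=0 .$$
With (10) substituted, this is an ordinary differential equation for $w$. Its right side is piecewise continuous in $s$, locally Lipschitz in $w$, and of linear growth. It has a unique solution on $[0,\ell]$, which defines $q$. For this $q$ the system is linear, so its solution is the true value of the prescribed play.

A junior's gain from cutting rather than keeping is $\rho\Delta-q_j(h_j-w_m)$. By (10), either this gain is zero, or it is positive and $q_j=1$. We will exclude the second case.

**Step 1: upper bounds on the values.** All values are nonnegative. By (1) and (9), their average is $O(\Phi(\hat s))$. At least half of the positions are inactive, so $v_m$ and $w_m$ are $O(\Phi(\hat s))$.

Now follow an active Player. While it is senior or indifferent, we may compute its value as if it used $\xi$. This earns at most $u^{\rm sen}$ per block and leaves it active. At the first stage where it strictly prefers to cut, its value is at most $u^{\rm cut}+w_m$. Hence
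$$v_j(s)=O(A(\hat s))\qquad\text{for }j\le N(s). \tag{11}$$
It follows that $h_j=O(g^3)$, so (10) bounds $q_j$ below by a positive constant. In every stage, each junior is thus expelled with probability at least $\gamma/\sqrt s$, for a constant $\gamma>0$.

**Step 2: a lower bound for active Players.** We claim that
$$v_j(s)\ge(1-o(1))A(s)\qquad\text{for }j\le N(s). \tag{12}$$
Cutting is never worse than keeping, so $v_j$ is at least the payoff of a Player who always uses $\xi$. Fix $\theta\in(0,1/2)$. We show that, with probability $1-o(1)$, this Player is senior in all stages that start at clocks below $(1-2\theta)s$.

This is automatic if $(1-2\theta)s\le s_0$. Otherwise, consider the blocks that arrive while the clock runs from $s$ to $(1-\theta)s$. Their number is Poisson with mean $\theta s$. Let $J$ count the Players who are still ahead of ours after these blocks and were junior in each of the corresponding stages. Step 1 gives
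$$\mathbb E[J]\le N(s)\,e^{-\gamma\theta\sqrt s}=o(n(s)).$$
All other Players ahead of ours have become seniors. Its position is therefore at most $N'((1-\theta)s)+J+1$. On the other hand,
$$N'((1-2\theta)s)-N'((1-\theta)s)\ge2\varepsilon\theta\,n(s)-1 .$$
Markov's inequality gives the asserted probability.

This event is independent of the block times after clock $(1-\theta)s$. On it, the Player earns $u^{\rm sen}$ in every paid stage starting below $(1-2\theta)s$. Hence $v_j(s)\ge(1-o(1))A((1-2\theta)s)$. Since $\theta$ is arbitrary, (12) follows.

**Step 3: indifference.** Let $s>s_0$ and $j\le N(s)$. Every position $j'\le j$ is active at all smaller clocks, so (12) gives $w_{j'}(s)\ge(1-o(1))A(s)$. Consequently
$$h_j-w_m\ge(1-o(1))A(s)>\tfrac2{27}g^3>\rho\Delta ,$$
where the last inequality uses $2/27>1/16$. By (10), every junior is exactly indifferent.

**Step 4: detectable deviations.** Let $s>s_0$. By (9), the average value is at least $(1-o(1))\Phi(s)-\Phi(s_0)$. By (11), the active positions contribute only $O(NA(s)/m)=O(\zeta^3s^4)=o(\Phi(s))$ to this average. Hence
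$$v_m(s)\ge(1-o(1))\Phi(s)-\Phi(s_0). \tag{13}$$

Active Players have $\beta_i\sim\frac2{27}g^3$, and inactive Players have $\beta_i\sim\frac2{27}\mu^3$. Also $s\hat u=o(\Phi(s))$. Thus (12) and (13) imply (8), provided $\kappa\zeta^3\ge\Phi(s_0)$. For $s\le s_0$, a large $\kappa$ covers the right side of (8), as in Section 3.4.

Finally, the reserve of Player $i$ grows by at least $w_i(\ell)-\ell\hat u$. By (12), (13) and $\ell\ge2s_0$, this is positive for every $i$. For $i=1$ it is at least $(1-o(1))A(\ell)$. Player 1 is senior, with expected share $\xi(1+\mu)\sim g$. This proves Proposition 1 for $p=2$.

### 3.6 Reaching a Majority

Take a plan of constant length $t_0$ from Lemma 5, and apply Proposition 1 with $\ell=T-t_0$. Under the hypotheses of Theorem 2, its conditions hold for large $m$. We may take $a$ arbitrarily close to its limit and $\omega$ arbitrarily small. This concludes Theorem 2.

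For Theorem 3, take $a=1/4$ and $\omega=1/2$ in Proposition 1, and choose $\ell$ with $a\zeta\ell^p=\delta$. Then $\ell=O(m^{1/p})$. Start from a plan of Lemma 5 with reserves at least $\kappa'\zeta^3$, where $\kappa'\ge\kappa$ is specified below. Apply Proposition 1
$$\Bigl\lceil\frac{27\log(1/z)}{2\delta^3}\Bigr\rceil$$
times. For large $m$, the resulting plan has length at most $C(z)m^{1/p}$. It satisfies $Q_1\ge\log(1/z)$, and $Q_i\ge\kappa'\zeta^3$ for all $i$.

Add one more phase, covering all earlier stages. Player 1 uses hash rate $x$. The others use equal hash rates $M^\circ$, chosen so that $H=1/(1+\lambda\zeta)$ for a constant $\lambda$. Thus $M^\circ\sim(1-z-x)/m$ as $m\to\infty$.

By Lemma 2, every Player earns at least $\frac z2M^\circ\lambda^2\zeta^2$ per block. This exceeds $\hat u$ when $\lambda=\lambda(z,x)$ is large. Condition (8) therefore reduces to $Q_i\ge\beta_i$.

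For Player 1, this holds because $\beta_1\le\log(1/z)$. Every other Player has a gap of at most $M^\circ+\lambda\zeta$, so $\beta_i=O_{z,x}(\zeta^3)$. We choose $\kappa'$ to cover this bound.

Player 1's share is $x/H>x$. Every Player gains at least $Q_i>0$ over the symmetric outcome. For $p=3/2$, all phases are pure. This proves Theorem 3.

## 4 Implications in Practice

### 4.1 Aggregate Data Do Not Reveal Concentration

In our units, Corollary 3 of [1] predicts the share $\frac12(1/H-1)$ for each miner. During the first phase of the equilibrium in Theorem 3, this expression is $O(1/m)$, as it is in the symmetric outcome. Yet Player 1's share can be as close to $1-z$ as we like when $m$ is large. By (5), no equilibrium gives an expected share above $1-z$. Equal costs and a thin margin therefore do not show that mining is decentralized.

### 4.2 More Miners Help Slowly

For fixed $z<1/2$, excluding a majority in all equilibria over $T$ blocks requires on the order of $T^2$ identical miners, and that order suffices. An analysis restricted to pure strategies would give only $T^{3/2}$, and so would overstate the protection. The majority equilibrium needs no side payments and no deviation from the consensus protocol.

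### 4.3 Limits of the Analysis

The bounds do not predict which equilibrium miners will play. The constructions require extensive coordination, and they use the freedom in [1] to change a balance sheet at every block. We have not optimized the constants in Corollary 1, nor estimated how large $m$ must be.

The upper bounds use $z>0$ to keep stage payoffs bounded. They use private Equity and exact optimality to exclude mining at a loss. We make no claim when these assumptions are dropped.

## 5 Conclusions

With a fixed positive static hash rate and private Equity, we found the asymptotically largest equilibrium share of identical growth-rate miners over horizons that are long but below the majority threshold. When $z<1/2$, the conclusion that equal costs prevent a majority extends to all equilibria up to horizons of order $\sqrt m$, and no further. For pure equilibria the order is $m^{2/3}$. The leading constants of these two thresholds remain open.

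## A Proof for the Approximation in Section 2.3

This section proves Lemma 3. Put $h=\mathbb E[H]$. Independence gives $\mathbb V[H]\le\sum_j\mathbb E[M_j^2]\le\eta h$. Take expectations in the identity
$$\frac1H=\frac1h-\frac{H-h}{h^2}+\frac{(H-h)^2}{h^2H}.$$
Since $H\ge z$, we obtain
$$\frac1h\le1+\mu\le\frac{1+\eta/z}{h}.$$
Hence $h=1+O(\eta)$, and $\mathbb E|M_{-i}-1|=O(\sqrt\eta)$ for every $i$.

By (4), $e_i(0)\ge\mu>0$ and $e_i(\eta)\le\mu\le\eta$. If $g_i>\eta$, Lemma 2 gives $g_i-\eta\le e_i(\eta)\le\eta$. Thus $g_i\le2\eta$ in all cases.

The function inside the expectation in (3) is Lipschitz in $(M,M',M_{-i})$ on the region $M,M'\ge0$, $M_{-i}\ge z$. It equals $1$ at $(0,0,1)$. Its expectation is therefore $1+O(\sqrt\eta)$ for $M,M'\le2\eta$. This proves part 1.

Taking $M'=g_i$ gives $e_i(M)\approx g_i-M$ for $M\le g_i$. The denominator in (2) is $1+O(\eta)$, so part 2 follows. Averaging $e_i(M_i)\approx g_i-M_i$ and using (4) gives part 3. ∎

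## B Equilibrium near the Deadline

This section constructs the symmetric stage equilibrium and proves Lemma 5.

**Stage equilibrium** Let $U(g,M)$ be the payoff (2) against deterministic rivals whose total hash rate is $1-g$. The margin is $(g-M)/(1-g+M)$. By (2),
$$U(g,\theta g)=g^3\,\tilde U(g,\theta),$$
where $\tilde U$ is smooth near $\{0\}\times[0,1]$ and $\tilde U(0,\theta)=\theta(1-\theta)^2/2$.

On $[0,1]$, the last function has a unique maximizer $\theta=1/3$, which is nondegenerate. By the implicit function theorem, for small $g$ the best response is $g\theta(g)$, with $\theta(\cdot)$ smooth and $\theta(0)=1/3$.

For large $m$, the equation
$$g+(m-1)\,g\,\theta(g)=1-z$$
has a root $\hat g\in(2\zeta,4\zeta)$ by the intermediate value theorem, and $\hat g\sim3\zeta$. Then $\hat M=\hat g\theta(\hat g)\sim\zeta$ is a symmetric equilibrium, with payoff $\hat u\sim2\zeta^3$.

**Proof of Lemma 5** At remaining time $t\le t_0$, prescribe the hash rate $\hat M-t\zeta/(m-1)$ for every Player. Punish any other hash rate by the symmetric outcome. Each Player's gap is $\hat g+t\zeta$.

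Write the prescribed stage payoff as $\hat u+\zeta^3f_m(t)$, and the gain from the best one-stage deviation as $\zeta^3d_m(t)$. The smoothness of $\tilde U$ and $\theta(\cdot)$ shows that, as $m\to\infty$, these functions converge in $C^2([-1,t_0])$ to
$$f(t)=\frac{(2+t)^2}{2}-2=2t+\frac{t^2}2,\qquad
d(t)=\frac{2(3+t)^3}{27}-\frac{(2+t)^2}{2}=\frac{t^2}6+\frac{2t^3}{27}.$$
We have $f_m(0)=d_m(0)=0$. Since $d_m\ge0$ on both sides of $0$, also $d_m'(0)=0$. Therefore $f_m/f\to1$ and $d_m/d\to1$ uniformly on $(0,t_0]$.

By (1), the prescription is an equilibrium if
$$\rho(t)d_m(t)\le\int_0^t\rho(y)f_m(y)\,dy\qquad\text{for all }t\le t_0 .$$
Concavity gives $\rho(y)\ge(y/t)\rho(t)$ for $y\le t$. Hence
$$\int_0^t\rho(y)f(y)\,dy\ \ge\ \rho(t)\Bigl(\frac{2t^2}{3}+\frac{t^3}{8}\Bigr)\ \ge\ \frac{27}{16}\,\rho(t)\,d(t).$$
Since $27/16>1$, the condition holds for all large $m$.

Each reserve equals $\zeta^3\int_0^{t_0}\rho(y)f_m(y)\,dy$. This exceeds $\kappa\zeta^3$ when $t_0$ is large enough and $m$ is then taken large. ∎
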